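# Multi-fidelity Sampling at a Cost Quadratic in the KL Divergence between Fidelities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-fidelity samplers use a cheap approximation $\mu$ of a posterior $\pi$ to save evaluations of $\pi$. Existing guarantees depend on a worst-case discrepancy between the two, grow exponentially with their Kullback–Leibler (KL) divergence, or grow polynomially with the dimension $d$. We show that the cost can be made quadratic in the KL divergence and polylogarithmic in $d$. Suppose both distributions are log-smooth and satisfy a log-Sobolev inequality, with condition number $\kappa$, and that their KL divergence in either direction is at most $K$. Then $K^2\,\mathrm{poly}(\kappa,\log(dK/\varepsilon))$ evaluations of the unnormalized posterior yield a sample within total variation $\varepsilon$. No gradients of the posterior are used. We also prove that, at inverse-polynomial accuracy, every algorithm needs $\Omega(K^2)$ evaluations, even when $\mu$ is Gaussian and $\pi$ is strongly log-concave.

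## 1. Introduction

Markov chain Monte Carlo (MCMC) is the usual way to explore a posterior whose likelihood comes from a simulation. Each evaluation may take hours, and the code often supplies no gradients. The same simulation can typically be run at lower resolution, which gives a cheap approximate posterior. The basic question is how many expensive evaluations are still needed once that approximation is available.

Venkatesan, Shelton, Ho, Bird and Wu [23] address this question for their recursive sampler, FLARE MCMC. Their convergence rate contains the minimum over the parameter space of the ratio of coarse to fine density. This minimum is zero even for two Gaussians with equal covariance and different means. They ask whether the KL divergence between adjacent fidelities could take its place.

We study that question over all samplers. Importance sampling suggests a cost of $e^K$ when the divergence is $K$. Without further assumptions this is unavoidable, since $\pi$ may be $\mu$ conditioned on an unknown set of mass $e^{-K}$. Under the smoothness and isoperimetry assumptions that are standard in sampling theory, we prove that the cost of an accurate sample is $K^2$, up to factors polynomial in the condition number and in logarithms. Theorem 3.5 gives the algorithm and Theorem 3.8 the matching lower bound.

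The difficulty is that the KL divergence does not control the gradient of the model error. Take $\mu=N(0,I_d)$ and $\pi\propto\mu e^{f}$, where
$$f(x)=\tfrac a2\sum_j\cos(x_j/\sqrt a),\qquad a=\sqrt{K/d}\ll1 .$$
The potential of $\pi$ has Hessian between $\frac12I$ and $\frac32I$, and the divergence is of order $K$. Yet $\mathbb E_\pi|\nabla f|^2$ is of order $\sqrt{Kd}$, so moves short enough to keep $f$ nearly constant must shrink as $d$ grows.

Our sampler builds its own layers by averaging the model error over Gaussian noise. It mixes on the smoothest layer, descends through the others, and makes one correction at the end.

## 2. Background

Let $\pi\propto e^{-U}$ be the fine posterior on $\mathbb R^d$ and $\mu\propto e^{-U_c}$ the coarse one. An *evaluation* returns $U(x)$ at a chosen point. We count only evaluations. Computations involving $\mu$ alone, including the simulation of diffusions defined by it, are treated as exact and free.

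### 2.1 Assumptions and Standard Tools

**Definition 2.1.** A probability measure $\varrho$ satisfies $\mathrm{LSI}(\sigma^2)$ if $\mathrm{Ent}_\varrho(g^2)\le2\sigma^2\,\mathbb E_\varrho|\nabla g|^2$ for all locally Lipschitz $g$.

**Assumption 2.2.** The potentials $U,U_c$ are $C^2$, with Hessians of operator norm at most $1$. Both $\pi$ and $\mu$ satisfy $\mathrm{LSI}(\kappa)$, and
$$\min\{\mathrm{KL}(\pi\|\mu),\,\mathrm{KL}(\mu\|\pi)\}\le K .$$
The numbers $\kappa,K\ge1$ are known.

The bound $1$ is a choice of units. Strongly log-concave distributions with condition number $\kappa$ qualify, but convexity is not required.

We write $c,C$ for positive absolute constants that may change from line to line. We use three known results.

**(T1)** (Bakry, Gentil and Ledoux [3].) A measure whose potential has Hessian at least $\sigma^{-2}I$ satisfies $\mathrm{LSI}(\sigma^2)$. That inequality implies $\mathrm{Var}_\varrho\, g\le\sigma^2\mathbb E_\varrho|\nabla g|^2$ and $W_2^2(\cdot,\varrho)\le2\sigma^2\mathrm{KL}(\cdot\|\varrho)$. Convolution with $N(0,tI)$ turns $\mathrm{LSI}(\sigma^2)$ into $\mathrm{LSI}(\sigma^2+t)$.

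**(T2)** (Bobkov and Götze [7].) Under $\mathrm{LSI}(\sigma^2)$, suppose $|\nabla g|\le G$, where $G$ is $b$-Lipschitz. For $|q|\sigma^2b\le1/2$,
$$\mathbb E e^{q(g-\mathbb Eg)}\le\mathbb Ee^{q^2\sigma^2G^2}\le\exp(2q^2\sigma^2\,\mathbb EG^2).$$
For constant $G$ this is Gaussian concentration, valid for all $q$.

**(T3)** (Chen, Chewi, Salim and Wibisono [10].) The proximal sampler for $\varrho$ adds $N(0,hI)$ noise to its state to obtain $y$. It then draws the next state from the density proportional to $\varrho(x)e^{-|x-y|^2/2h}$. It preserves $\varrho$, and under $\mathrm{LSI}(\sigma^2)$ each iteration divides $\mathrm{KL}(\cdot\|\varrho)$ by at least $(1+h/\sigma^2)^2$.

### 2.2 Related Work

Surrogate transitions [17] and delayed acceptance [11] use a coarse model to build Metropolis–Hastings proposals. Lykkegaard et al. [19] and Venkatesan et al. [23] apply this idea recursively. The closest complexity result is that of Kutri and Scheichl [14]. They prove a mixing time of order $\kappa\max\{\kappa,d\}$ from a warm start, assuming strong log-concavity and a uniform bound on the surrogate's gradient error over a high-probability ball. Without a surrogate, random-walk Metropolis has relaxation time $O(\kappa d)$ for strongly log-concave targets [2].

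Guarantees stated through a divergence concern methods that reweight or select independent draws from $\mu$. Chatterjee and Diaconis [8] show that importance sampling needs about $e^{\mathrm{KL}(\pi\|\mu)}$ draws when the log weight is concentrated. Block and Polyanskiy [6] obtain exponential bounds for approximate rejection sampling.

With gradients and condition number two, $O_\delta(d^{\delta})$ queries suffice at constant accuracy for every $\delta>0$ [21]. Zhou and Suzuki [24] show that polylogarithmically many do not suffice in that setting. We know of no earlier bound that is both polynomial in $K$ and polylogarithmic in $d$.

Our sampler borrows several components:

- the proximal sampler [15, 10] and stochastic localization [13, 12];
- a Poisson acceptance rule from exact simulation of diffusions [5], in the form given by Chen, Chewi, Daskalakis and Rakhlin [9];
- weights that are products of local normalizers, as in Rosenbluth and Rosenbluth [22];
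- the replacement of a log-expectation by a conditional mean, a familiar approximation in diffusion guidance [18].

Appendix B orders tensor contractions in the manner of Mingo and Speicher [20]. Appendix D uses a trace argument in the style of Berger and Shaw [4]. The main new steps are Lemmas 3.2, 3.4 and 3.7.

## 3. Sampling through Averaged Layers

Let $f=\log(\pi/\mu)$. An evaluation gives $f(x)$ up to a fixed unknown constant.

Let $Y_t$ be a Brownian motion started at $X$. When $X\sim\mu$, write $\mu_t$ for the density of $Y_t$ and $\mu_{t,y}$ for the law of $X$ given $Y_t=y$. Define $\pi_t$ and $\pi_{t,y}$ likewise. Set
$$V_t=\log\frac{\pi_t}{\mu_t},\qquad M_t(y)=\int f\,d\mu_{t,y},\qquad R_t=V_t-M_t .$$
Since $d\pi_{t,y}/d\mu_{t,y}=e^{f-V_t(y)}$, we have $R_t(y)=\mathrm{KL}(\mu_{t,y}\|\pi_{t,y})\ge0$.

The *averaged layer* at time $t$ has density proportional to $\mu_te^{M_t}=\pi_te^{-R_t}$. It is accessible because $M_t$ is an average of $f$ under a coarse distribution. Its error $R_t$ can be of order $K$. We will see, however, that $R_t$ is nearly constant when $t\ll1/(\kappa K)$, and a constant disappears on normalization.

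### 3.1 Algorithm Specification

Fix $\varepsilon\in(0,1/2)$ and a sufficiently large absolute constant $C_0$. Put
$$\lambda=\lceil C_0(\kappa+\log(dK/\varepsilon))\rceil,\quad H=\lambda^3K,\quad \eta=\frac1{\lambda^2H},\quad r=\frac1{\lambda^{36}H},$$
$$t_i=\eta(1+r)^{-i},\quad h_i=t_i-t_{i+1}=rt_{i+1},\quad n=\lceil\lambda/r\rceil,\quad T=\lceil\lambda^2/h_0\rceil .$$
We abbreviate $R_{t_i}$ to $R_i$, and similarly for $V$ and $M$. Let $Q_i(y,\cdot)$ and $Q_i^\pi(y,\cdot)$ be the laws of $Y_{t_{i+1}}$ given $Y_{t_i}=y$, under $\mu$ and $\pi$ respectively.

**Localization.** Fix $(t,y)$, and let $\nu$ be the law of $x=(X-y)/\sqrt t$ for $X\sim\mu_{t,y}$. Given a standard Brownian motion $\beta$, solve
$$dz_s=m_s\,ds+d\beta_s,\qquad z_0=0,\qquad \nu_s(dx)\propto e^{\langle z_s,x\rangle-s|x|^2/2}\,\nu(dx),$$
where $m_s$ is the mean of $\nu_s$. By [13, 12], $\nu_s$ is a martingale with
$$d\nu_s(x)=\langle x-m_s,d\beta_s\rangle\,\nu_s(x),\tag{1}$$
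and $z_s$ has the law of $sx+N(0,sI)$ with $x\sim\nu$. In the original coordinates, $\nu_s$ is $\mu_{t',y'}$, where $t'=t/(1+s)$ and $y'=y+\sqrt t\,z_s/(1+s)$. By the Brownian bridge formula, $y'$ has the law of $Y_{t'}$ given $Y_t=y$ under $\mu$.

**Amplifying a short step.** Let $B$ be a Brownian motion on $[0,1]$. For $0<|\rho|\le1$, run the localization with $\beta_s=\rho B_{s/\rho^2}$ until $s=\rho^2$. Call the resulting law of $X$ $\mu^{\rho,B}$, and set $\mu^{0,B}=\mu_{t,y}$. Define
$$\varphi_B(\rho)=\int f\,d\mu^{\rho,B}.$$
For $t=t_i$, the choice $\rho=\sqrt r$ gives $y'\sim Q_i(y,\cdot)$ and
$$S:=M_{i+1}(y')-M_i(y)=\varphi_B(\sqrt r)-\varphi_B(0).$$

Estimating $S$ by direct averaging would cost about $K$ evaluations. Instead we replay the same noise $B$ at much larger amplitudes and interpolate.

Let $\rho_0,\dots,\rho_{2\lambda}$ be the Chebyshev nodes of $[-\lambda^{-12},\lambda^{-12}]$, with Lagrange polynomials $l_j$. Put $c_j=l_j(\sqrt r)-l_j(0)$. Then $\sum_jc_jP(\rho_j)=P(\sqrt r)-P(0)$ whenever $\deg P\le2\lambda$, and in particular $\sum_jc_j=0$. The Lebesgue constant of these nodes is at most $\lambda$. Markov's polynomial inequality, applied to $\sum_j\mathrm{sign}(c_j)l_j$, gives
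$$\sum_j|c_j|\le4\lambda^{15}\sqrt r=4\lambda^{-3}H^{-1/2}.\tag{2}$$

**Algorithm 1: Trial$(i,y)$.**

1. Draw $B$, and compute the point $y'$ obtained from $(t_i,y)$ with $\rho=\sqrt r$.
2. Draw $N\sim\mathrm{Poisson}(2)$.
3. Given $B$, form $N$ independent copies of $\hat S=\sum_jc_jf(X_j)$, where $X_j\sim\mu^{\rho_j,B}$. Clip them to $[-1,1]$, obtaining $s_1,\dots,s_N$.
4. With probability $\prod_{k\le N}(1+s_k)/2$, succeed and return $y'$.

The unknown constant in $f$ cancels in $\hat S$. Write $p_i(y)$ for the probability of success. The procedure **Step**$(i,y)$ repeats independent trials until one succeeds.

**Algorithm 2: Round.**

1. *Mix.* Draw $y_1\sim\mu_{t_1}$. Repeat $T$ times: $y_1\leftarrow\mathrm{Step}(0,\,y_1+N(0,h_0I))$.
2. *Descend.* For $i=1,\dots,n-1$, set $y_{i+1}=\mathrm{Step}(i,y_i)$.
3. *Weigh.* For $i=1,\dots,n-1$, let $\hat p_i$ be the success frequency in $\lambda n$ fresh runs of Trial$(i,y_i)$. Return $y_n$ and $\hat w=\prod_i\hat p_i$.

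The sampler first runs a pilot round and records its weight $\hat w_0$. It then runs up to $\lambda$ independent rounds, accepting each with probability $\min\{1,\hat w/(e^6\hat w_0)\}$. It outputs the first accepted $y_n$, or the origin if none is accepted.

### 3.2 Convergence Rate

Call a quantity *negligible* if its absolute value is at most $C(dK\lambda)^Ce^{-c\lambda}$, with $c,C$ independent of $C_0$. Square roots of negligible quantities are negligible, as are sums of $(dK\lambda)^C$ of them. A negligible quantity is at most $\varepsilon$ when $C_0$ is large.

The first lemma says that the error of a layer varies slowly. Its proof is in Appendix A.

**Lemma 3.1.** Let $0<t\le1/2$.

(a) The function $\sqrt{R_t}$ is $8\sqrt t$-Lipschitz, and $R_t(y)\le42\,\mathrm{KL}(\pi_{t,y}\|\mu_{t,y})$.

(b) The field $\nabla V_t$ is $4$-Lipschitz, and $|\nabla V_t|+|\nabla R_t|\le10\sqrt{R_t/t}$.

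(c) For $X\sim\mu_{t,y}$ and $p\ge2$, we have $\|f(X)-M_t(y)\|_p\le Cp^2\sqrt{1+R_t(y)}$.

(d) If $t\le1/(2\kappa)$, then $\mathbb E_{\pi_t}R_t+\mathbb E_{\mu_t}R_t\le CK$.

The second lemma justifies the interpolation, with no dependence on dimension. Its proof is in Appendix B.

**Lemma 3.2.** Fix $0<t\le1/2$, a point $y$ and an integer $D\ge1$. There is a random polynomial $P_B$ of degree at most $2D$ such that, for all $|\rho|\le1$,
$$\|\varphi_B(\rho)-P_B(\rho)\|_{2}\le\big(CD^{11}|\rho|\big)^D\sqrt{\mathrm{Var}_{\mu_{t,y}}f}.$$

To describe what the algorithm samples, define
$$\bar R_i=\min(R_i,H),\qquad Z_i(y)=\int e^{-\bar R_{i+1}}\,dQ^\pi_i(y,\cdot),\qquad \bar Q_i(y,\cdot)=\frac{e^{-\bar R_{i+1}}\,Q_i^\pi(y,\cdot)}{Z_i(y)}.$$
The next two lemmas are proved in Appendix C.

**Lemma 3.3.** We always have $p_i(y)\ge e^{-2}$. Uniformly over $y$ with $R_i(y)\le H/2$, the law of Step$(i,y)$ is within negligible total variation of $\bar Q_i(y,\cdot)$, and $p_i(y)$ equals $e^{R_i(y)-1}Z_i(y)$ up to negligible relative error.

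**Lemma 3.4.** Let $\mathsf P$ be the law of $(Y_{t_1},\dots,Y_{t_n})$ when $X\sim\pi$. There are a probability density $\Gamma$ with respect to $\mathsf P$, a constant $w_*>0$ and a set $\mathcal G$ of paths such that:

(a) The path $(y_1,\dots,y_n)$ of a round has law within negligible total variation of $\Gamma\mathsf P$.

(b) The complement of $\mathcal G$ has negligible probability under both $\mathsf P$ and $\Gamma\mathsf P$.

(c) On $\mathcal G$, we have $|\log\Gamma|\le1$, and $\prod_{i=1}^{n-1}p_i(y_i)$ equals $w_*/\Gamma$ up to negligible relative error.

**Theorem 3.5.** Under Assumption 2.2, there is an algorithm that makes at most
$$CK^2\big(\kappa+\log(dK/\varepsilon)\big)^{83}$$
evaluations of $U$ and returns a point whose law is within total variation $\varepsilon$ of $\pi$.

*Proof.* Condition on the path of a round. Let $w=\prod_ip_i(y_i)$ and $\delta_i=\hat p_i/p_i(y_i)-1$. Because $p_i\ge e^{-2}$, the $\delta_i$ are independent, centered and sub-Gaussian with variance proxy $C/(\lambda n)$. Thus $\mathbb E\hat w=w$ and $\mathbb E\hat w^2\le Cw^2$. Except with negligible probability, $|\sum_i\delta_i|\le1/2$ and $\max_i\delta_i^2\le1/(2n)$. In that case $|\log(\hat w/w)|\le1$.

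By Lemma 3.4, we therefore have $|\log(\hat w_0/w_*)|\le3$ except with negligible probability. Fix such a value of $\hat w_0$, and put $a=w_*/(e^6\hat w_0)\in[e^{-9},e^{-3}]$.

For a later path in $\mathcal G$, the event $\hat w>e^6\hat w_0$ is negligible. By the second moment bound, that path is accepted with probability $a/\Gamma$, up to negligible error. The sub-probability law of an accepted path is thus $a\mathsf P$, up to negligible mass. The probability that all $\lambda$ rounds are rejected is negligible, so the output is within negligible distance of $\pi_{t_n}$.

Integration by parts gives $\mathbb E_\pi|\nabla U|^2=\mathbb E_\pi\Delta U\le d$. Translating $\pi$ by $v$ therefore changes it by at most $|v|\sqrt d$ in total variation. Hence $\|\pi_{t_n}-\pi\|_{TV}\le d\sqrt{t_n}$, which is negligible because $t_n\le e^{-\lambda/2}$.

Each trial succeeds with conditional probability at least $e^{-2}$ and uses $(2\lambda+1)N$ evaluations. By Chernoff bounds, the total is at most
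$$C\lambda^2(T+\lambda n^2)\le C\lambda^{83}K^2$$
except with negligible probability. We stop and output the origin if this budget is reached. ∎

### 3.3 Optimal Number of Evaluations

We now show that the exponent of $K$ cannot be lowered. The hard targets have a rough random error whose amplitude increases slightly in a hidden direction. This shifts the posterior in that direction, and the shift is expensive to detect.

For a large integer $k$, set
$$d=k^{20},\qquad \ell=k^6,\qquad\tau=d^{-4},\qquad\mu=N(0,I_d).$$
Let $u$ be uniform on the unit sphere. Independently, let $g$ be a centered Gaussian field with covariance $e^{-|x-x'|^2/2\ell^2}$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$. Define
$$F(x)=\sqrt k\,\chi(|x|/\sqrt d)\,e^{\tau\langle u,x\rangle}g(x),\qquad U(x)=\tfrac12|x|^2-F(x),$$
and the test function $\psi_u(x)=\langle u,x\rangle\mathbf 1\{|x|\le2\sqrt d\}$. The next two lemmas are proved in Appendix D.

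**Lemma 3.6.** For large $k$, with probability at least $1-Ce^{-k}$,
$$\tfrac12I\preceq\nabla^2U\preceq\tfrac32I\ \text{ everywhere},\qquad\mathrm{KL}(\pi\|\mu)\le9k,\qquad\mathbb E_\pi\psi_u\ge\tfrac34k\tau .$$

**Lemma 3.7.** Let $k$ be large and $1\le m\le k^2$. The output $X$ of any randomized adaptive algorithm making at most $m$ evaluations satisfies $\mathbb E\,\psi_u(X)\le13\tau\sqrt m$. The expectation includes $u$ and $g$.

**Theorem 3.8.** Let $K$ be sufficiently large, $d\ge K^{20}$, $\varepsilon\le K^{-100}$ and $\mu=N(0,I_d)$. Suppose an algorithm makes at most $m$ evaluations and samples within total variation $\varepsilon$ from every $\pi$ with $\frac12I\preceq\nabla^2U\preceq\frac32I$ and $\mathrm{KL}(\pi\|\mu)\le K$. Then $m\ge cK^2$.

*Proof.* Take $k=\lfloor K/9\rfloor$. By padding targets with independent Gaussian coordinates, we may assume $d=k^{20}$. Then $\varepsilon\le d^{-5}$. We may also assume $1\le m\le k^2$.

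Run the algorithm on the random target, allowing it at most $m$ evaluations. Since $|\psi_u|\le2\sqrt d$, Lemma 3.6 gives
$$\mathbb E\psi_u(X)\ge\tfrac34k\tau-C\sqrt d\,(\varepsilon+e^{-k})\ge\tfrac12k\tau .$$
Lemma 3.7 now gives $\sqrt m\ge k/26$. ∎

After rescaling, these targets satisfy Assumption 2.2 with $\kappa=3$. So fix any $\kappa\ge3$, and let $d$ and $1/\varepsilon$ be sufficiently large fixed powers of $K$. The optimal number of fine evaluations is then $K^2$, up to powers of $\log K$.

## 4. Summary

For log-smooth distributions satisfying a log-Sobolev inequality, a coarse model at KL divergence $K$ can be corrected with about $K^2$ fine evaluations. The dependence on dimension and accuracy is polylogarithmic, and no algorithm with that property has a smaller exponent of $K$. Under these assumptions, the KL divergence can therefore replace the worst-case density ratio, as hoped in [23], although the sampler achieving this is not FLARE MCMC itself.

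These results concern the number of fine evaluations. We have not bounded the work done on the coarse model, and the exponent $83$ is unoptimized and far from practical. The best exponent of $K$ at constant accuracy remains open.

## Appendix A. Layer Regularity Proof

*Proof of Lemma 3.1.* The potentials of $\mu_{t,y}$ and $\pi_{t,y}$ have Hessians between $(1/t-1)I$ and $(1/t+1)I$. Both measures therefore satisfy $\mathrm{LSI}(2t)$. By the Cramér–Rao and Brascamp–Lieb inequalities, their covariances lie between $\frac t{1+t}I$ and $\frac t{1-t}I$.

Since $\nabla^2\log\mu_t(y)=t^{-2}\mathrm{Cov}(\mu_{t,y})-t^{-1}I$, the score $\nabla\log\mu_t$ is $2$-Lipschitz. The same holds for $\nabla\log\pi_t$, so $\nabla V_t$ is $4$-Lipschitz.

Consider the time reversal
$$d\tilde Y_s=\nabla\log\mu_{t-s}(\tilde Y_s)\,ds+dB_s,\qquad\tilde Y_0=y,$$
for which $\tilde Y_t\sim\mu_{t,y}$. Put $J^2=\int_0^t|\nabla V_{t-s}(\tilde Y_s)|^2ds$. The heat equation gives
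$$\partial_tV=\tfrac12\Delta V+\langle\nabla\log\mu_t,\nabla V\rangle+\tfrac12|\nabla V|^2 .$$
By Itô's formula,
$$f(\tilde Y_t)-V_t(y)=\int_0^t\langle\nabla V_{t-s}(\tilde Y_s),dB_s\rangle-\tfrac12J^2.\tag{3}$$
Taking expectations gives $R_t(y)=\frac12\mathbb EJ^2$. For two inputs $(y,B)$ and $(y',B')$, Grönwall's inequality gives
$$|J-J'|\le4e\sqrt t\,\Big(|y-y'|+\sup_{s\le t}|B_s-B'_s|\Big).\tag{4}$$

(a) The Lipschitz bound follows from (4) with $B=B'$, since $4e/\sqrt2<8$.

Next, run the reversal for $\pi$ from the same $(y,B)$, and define $J^\pi$ along that path. The computation above gives $\mathrm{KL}(\pi_{t,y}\|\mu_{t,y})=\frac12\mathbb E(J^\pi)^2$. The two drifts differ by $\nabla V$, so the paths stay within $e\sqrt t\,J^\pi$ of each other. Therefore $J\le(1+4et)J^\pi$, and $(1+2e)^2<42$.

(b) The vector $t\nabla V_t(y)$ is the difference between the means of $\pi_{t,y}$ and $\mu_{t,y}$. By (T1), its squared length is at most $4tR_t(y)$. By (a), $|\nabla R_t|\le16\sqrt{tR_t}\le8\sqrt{R_t/t}$.

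(c) By (4), $J$ is a $2e$-Lipschitz function of $B$ in the Cameron–Martin norm. Gaussian concentration gives $\|J-\mathbb EJ\|_p\le C\sqrt p$, and $\mathbb EJ\le\sqrt{2R_t(y)}$. Hence
$$\|J^2-\mathbb EJ^2\|_p\le C\big(\sqrt{pR_t(y)}+p\big).$$
By the Burkholder–Davis–Gundy inequality, the stochastic integral in (3) has $L^p$ norm at most $Cp\|J\|_p$. Centering (3) gives the claim.

(d) The chain rule for KL divergence and (a) give
$$\mathbb E_{\mu_t}R_t\le\mathrm{KL}(\mu\|\pi),\qquad\mathbb E_{\pi_t}R_t\le42\,\mathrm{KL}(\pi\|\mu).$$
So one of the two means is at most $42K$. By (a) and (T1), their square roots differ by at most $8\sqrt t\,W_2(\pi_t,\mu_t)\le8\sqrt{2t\kappa K}\le 8\sqrt K$. ∎

## Appendix B. Interpolation Proof

*Proof of Lemma 3.2.* Work in the coordinates of (1), and regard $f$ as a function of $x$. The potential of each $\nu_s$ has Hessian at least $\frac12I$, so its Poincaré constant is at most $2$. Since $f$ grows at most quadratically, all moments below are finite. For tensors, $|\cdot|$ is the Euclidean norm of the entries, and $\mathrm{cum}$ denotes a joint cumulant under $\nu_s$.

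**Step 1: bounds on cumulants.** Fix $s$. Put $A(\alpha)=e^{\langle\alpha,x\rangle}/\nu_s(e^{\langle\alpha,\cdot\rangle})$, and let $A_k=\nabla_\alpha^kA(0)$ be the Appell polynomials. For $k\ge1$ they have mean zero. For a symmetric tensor $E$,
$$\partial_{x_j}\langle E,A_k\rangle=k\langle E(e_j,\cdot),A_{k-1}\rangle .$$
Induction with the Poincaré inequality gives $\|\langle E,A_k\rangle\|_{L^2(\nu_s)}\le2^{k/2}k!\,|E|$. Since $\mathrm{cum}(f,x,\dots,x)=\nu_s(fA_k)$ when $x$ appears $k\ge1$ times,
$$|\mathrm{cum}(f,x,\dots,x)|\le(2k)^{3k}\sqrt{\mathrm{Var}_{\nu_s}f}.\tag{5}$$

Likewise, $\nu_s(A_p\otimes A_q)$ has norm at most $2^{(p+q)/2}p!\,q!$ as an operator from $(\mathbb R^d)^{\otimes p}$ to $(\mathbb R^d)^{\otimes q}$.

Let $p,q\ge1$ and $k=p+q$. The $k$th cumulant tensor of $x$ is $\nabla_\alpha^p\nabla_{\alpha'}^q\log\nu_s(A(\alpha)A(\alpha'))$ at zero. The argument of the logarithm equals $1$ if $\alpha=0$ or $\alpha'=0$. By Faà di Bruno's formula, the cumulant is thus a sum over partitions of the $k$ indices in which every block meets both groups.

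A partition with $b$ blocks contributes $\pm(b-1)!\bigotimes_i\nu_s(A_{p_i}\otimes A_{q_i})$. Operator norms multiply under tensor products, and there are at most $k^k$ partitions. Therefore
$$\|\mathrm{cum}(x,\dots,x)\|_{(\mathbb R^d)^{\otimes p}\to(\mathbb R^d)^{\otimes q}}\le(2k)^{3k}.\tag{6}$$

**Step 2: diagrams.** Let $\phi_I=(\phi_i)_{i\in I}$ be a list whose entries are $f$ or coordinates of $x$. Let $m_s(\alpha)$ be the mean of $x$ after tilting $\nu_s$ by $e^{\sum\alpha_i\phi_i}$. By (1), as formal power series in $\alpha$,
$$d\log\nu_s\big(e^{\sum\alpha_i\phi_i}\big)=\langle m_s(\alpha)-m_s,d\beta_s\rangle-\tfrac12|m_s(\alpha)-m_s|^2ds .$$
Taking the coefficient of $\prod_i\alpha_i$ gives
$$d\,\mathrm{cum}(\phi_I)=\sum_j\mathrm{cum}(\phi_I,x_j)\,d\beta^j_s-\frac12\sum_{\emptyset\ne I'\subsetneq I}\sum_j\mathrm{cum}(\phi_{I'},x_j)\,\mathrm{cum}(\phi_{I\setminus I'},x_j)\,ds.\tag{7}$$

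A *diagram* is a contracted product of cumulants. We call the cumulants *vertices* and their arguments *slots*. One slot holds $f$. Every other slot holds $x$, and is either free or contracted with a slot of a different vertex to form an edge.

By (7) and Itô's product rule, the differential of a diagram is a sum of diagrams with coefficients of modulus at most one. Each arises from one of three operations:

1. Add a free slot to a vertex. This term is integrated against $d\beta_s$.
2. Divide the slots of a vertex into two nonempty sets, and join the two resulting vertices by a new edge. This is a $ds$ term.
3. Join two distinct vertices by a new edge. This is also a $ds$ term.

Start from the diagram $\mathrm{cum}(f)=\nu_s(f)$. After $D$ operations there are at most $D+1$ vertices and at most $2D$ slots holding $x$.

There are at most $(3(D+1)^2)^D$ choices for the operation types and the vertices they act on. Given these choices, the final vertex of each slot determines all the divisions, which leaves at most $(D+1)^{2D+1}$ possibilities. So there are at most $(CD)^{5D}$ sequences of $D$ operations.

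**Step 3: size of a diagram.** Consider a diagram obtained by $D\ge1$ operations. Add a terminal vertex, and attach to it the slot holding $f$ and all free slots. We claim that the resulting multigraph is connected, and remains connected after deleting any one vertex.

This holds initially, and adding edges preserves it. Suppose $v$ is divided into $v'$ and $v''$. Deleting $v'$ leaves the old graph minus $v$, which is connected, together with $v''$, which has an old edge into that graph. The same holds for $v''$. Deleting any other vertex leaves a connected graph because $v'$ and $v''$ are adjacent. This proves the claim.

By the $st$-numbering theorem [16], the vertices of such a graph can be ordered so that the ends of a prescribed edge come first and last, and every other vertex has both an earlier and a later neighbor. Put the vertex containing $f$ first and the terminal vertex last.

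Contract the diagram in this order. The first vertex is a vector bounded by (5). Each later cumulant acts as an operator from a nonempty set of incoming slots to a nonempty set of outgoing slots, tensored with an identity. Its norm is bounded by (6). The diagram therefore has Euclidean norm at most
$$(4D)^{6D}\sqrt{\mathrm{Var}_{\nu_s}f}.\tag{8}$$

**Step 4: expansion.** Write $\nu_{\rho^2}(f)$ as its initial value plus the integral of its differential. Do the same for each integrand, to depth $D$.

The terms of depth less than $D$ are deterministic tensors contracted with iterated integrals of $d\beta$ and $ds$ over $[0,\rho^2]$. Since $\beta_s=\rho B_{s/\rho^2}$, an integral with $j$ Brownian and $j'$ time differentials equals $\rho^{j+2j'}$ times the same integral of $B$ over $[0,1]$. These terms form the polynomial $P_B$.

The remainder consists of at most $(CD)^{5D}$ iterated integrals of depth $D$. Their integrands satisfy (8), and $\mathbb E\,\mathrm{Var}_{\nu_s}f\le\mathrm{Var}_\nu f$ because $\nu_s$ is a martingale. Each integration multiplies the supremum over time of the $L^2$ norm by at most $|\rho|$, by Itô's isometry or Minkowski's inequality. The remainder thus has $L^2$ norm at most $|\rho|^D(CD)^{11D}\sqrt{\mathrm{Var}_\nu f}$. ∎

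## Appendix C. Convergence Rate Proofs

*Proof of Lemma 3.3.* Let $s(B)\in[-1,1]$ be the conditional mean of the clipped estimator. The Poisson generating function shows that a trial succeeds, given $B$, with probability $e^{s(B)-1}\ge e^{-2}$.

Now suppose $R_i(y)\le H/2$. Unconditionally, each $X_j$ has law $\mu_{t_i,y}$. Lemma 3.1(c), (2) and $\sum_jc_j=0$ give $\|\hat S\|_\lambda\le C/\lambda$. Clipping therefore changes $\hat S$ by at most $(C/\lambda)^\lambda$ in $L^1$.

We also have $\mathbb E[\hat S\mid B]=\sum_jc_j\varphi_B(\rho_j)$. Apply Lemma 3.2 with $D=\lambda$, at the nodes and at $\sqrt r\le\lambda^{-12}$. It shows that this sum differs from $S$ by a negligible amount in $L^2$. Hence $\mathbb E|s(B)-S|$ is negligible.

The kernel $Q_i(y,\cdot)$ has density proportional to $\mu_{t_{i+1}}(y')e^{-|y'-y|^2/2h_i}$. The score is $2$-Lipschitz, so this kernel satisfies $\mathrm{LSI}(2h_i)$. The same holds for $Q_i^\pi(y,\cdot)$, and Bayes' rule gives
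$$Q_i^\pi(y,dy')=e^{V_{i+1}(y')-V_i(y)}\,Q_i(y,dy').\tag{9}$$
The tower property gives $\mathbb ES=0$. Together with Jensen's inequality in (9), this yields $\mathbb ER_{i+1}(y')\le R_i(y)\le H/2$.

Define
$$\bar S=V_{i+1}(y')-\bar R_{i+1}(y')-M_i(y)=S+(R_{i+1}(y')-H)_+ .$$
By Lemma 3.1(a) and (T2), $\sqrt{R_{i+1}(y')}$ is sub-Gaussian with variance proxy $C\eta h_i$. So $\mathbb E|\bar S-S|$ is negligible.

Apply (T2) to $\bar S$ with $q=2$ and the $80$-Lipschitz function $G=10\sqrt{R_{i+1}/t_{i+1}}$. This gives $\mathbb Ee^{2\bar S}\le\exp(2\mathbb E\bar S+800rH)\le C$. By Cauchy–Schwarz,
$$\mathbb E|e^{s(B)}-e^{\bar S}|\le\mathbb E\big[(e+e^{\bar S})\min\{1,|s(B)-\bar S|\}\big]\le C\sqrt{\mathbb E|s(B)-\bar S|},$$
which is negligible.

The sub-probability law of a successful $y'$ is therefore $e^{\bar S-1}Q_i(y,\cdot)$, up to negligible mass. By (9), this measure equals $e^{R_i(y)-1}Z_i(y)\,\bar Q_i(y,\cdot)$. Both claims follow, since $p_i(y)\ge e^{-2}$. ∎

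*Proof of Lemma 3.4.* For $t\le\eta$, both $\pi_t$ and $\mu_t$ satisfy $\mathrm{LSI}(2\kappa)$. Lemma 3.1(a), Lemma 3.1(d) and (T2) give
$$\pi_t(R_t>H/2)\le e^{-cH/(\kappa\eta)}\le e^{-c\lambda^2K/\eta}.\tag{10}$$
Each $\bar R_i$ is $b$-Lipschitz with $b=16\sqrt{\eta H}=16/\lambda$. In particular, $\kappa b^2\le256/\lambda$.

**Step 1: the top layer satisfies an LSI.** Let $Z_*=\mathbb E_{\pi_{t_1}}e^{-\bar R_1}$, $\phi=-\bar R_1-\log Z_*$ and $\varrho=e^\phi\pi_{t_1}$. We claim that $\varrho$ satisfies $\mathrm{LSI}(C\kappa)$. This is a case of the perturbation theory in [1], and we include the calculation for the constant.

If $\mathbb E_\varrho g^2=1$, the entropy inequality, the LSI for $\pi_{t_1}$ and (T2) give
$$\mathrm{Ent}_\varrho(g^2)\le2\,\mathrm{Ent}_{\pi_{t_1}}(g^2e^\phi)+\log\mathbb E_{\pi_{t_1}}e^{-\phi}\le16\kappa\,\mathbb E_\varrho|\nabla g|^2+C\kappa b^2 .$$
For general $g$, choose $a$ so that $(g-a)e^{\phi/2}$ has mean zero under $\pi_{t_1}$. The Poincaré inequality for $\pi_{t_1}$ gives
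$$\mathbb E_\varrho(g-a)^2\le4\kappa\,\mathbb E_\varrho|\nabla g|^2+\kappa b^2\,\mathbb E_\varrho(g-a)^2 .$$
So $\varrho$ has Poincaré constant at most $8\kappa$. The claim follows from Rothaus's inequality $\mathrm{Ent}(g^2)\le\mathrm{Ent}((g-\mathbb Eg)^2)+2\,\mathrm{Var}\,g$ [3].

**Step 2: mixing.** By Lemma 3.1(b) and (d), $\mathbb E_{\mu_{t_1}}|\nabla V_1|^2\le CK/\eta$. The LSI for $\pi_{t_1}$ then gives $\mathbb E_{\mu_{t_1}}(-V_1)\le C\kappa K/\eta$.

Apply (T2) under $\mu_{t_1}$ to $-V_1$, with $G=|\nabla V_1|$ and $q=1/(16\kappa)$. It shows that $-V_1\le C\lambda K/\eta$ except with probability $e^{-\lambda}$. Condition the initial draw on this event. Since $e^{-H}\le\varrho/\pi_{t_1}\le e^H$ and $H\le1/\eta$, the initial density with respect to $\varrho$ is at most $e^{C\lambda K/\eta}$.

Replace Step$(0,\cdot)$ by $\bar Q_0$. The resulting chain is exactly the proximal sampler for $\varrho$ with step $h_0$. It preserves the density bound, so every noised point has density at most $e^{C\lambda K/\eta}$ with respect to $\pi_{t_0}$. By (10), all these points satisfy $R_0\le H/2$ except with negligible probability.

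By Lemma 3.3, the actual and ideal chains can therefore be coupled to agree except with negligible probability. By (T3), the ideal chain ends at KL divergence at most $(C\lambda K/\eta)\,e^{-cTh_0/\kappa}$ from $\varrho$, which is negligible. By Pinsker's inequality, the law of $y_1$ is within negligible total variation of $\varrho$.

**Step 3: descent.** The ideal path law $\varrho\,\bar Q_1\cdots\bar Q_{n-1}$ has density
$$\Gamma=\frac{e^{-\bar R_1(y_1)}}{Z_*}\prod_{i=1}^{n-1}\frac{e^{-\bar R_{i+1}(y_{i+1})}}{Z_i(y_i)}$$
with respect to $\mathsf P=\pi_{t_1}Q_1^\pi\cdots Q_{n-1}^\pi$.

Each factor is the normalized exponential of a $b$-Lipschitz function, under a conditional law satisfying $\mathrm{LSI}(\sigma^2)$ with $\sigma^2=2\kappa$ or $2h_i$. By (T2), its conditional $q$th moment is at most $e^{4q^2\sigma^2b^2}$ for $|q|\ge1$. Since $\sum_ih_i\le\eta$,
$$\mathbb E_{\mathsf P}\Gamma^q\le e^{Cq^2/\lambda}\qquad(|q|\ge1).$$
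Taking $q=\pm c\lambda$ shows that $\mathsf P(|\log\Gamma|>1)$ is negligible. Taking $q=2$ shows that events negligible under $\mathsf P$ are also negligible under $\Gamma\mathsf P$.

Let $\mathcal G$ be the set of paths on which
$$|\log\Gamma|\le1,\qquad\max_iR_i(y_i)\le H/2,\qquad R_n(y_n)\le e^{-\lambda/4}.$$
The second condition fails with negligible probability by (10). For the third, Lemma 3.1(a) and the LSI for $\mu_{t,y}$ give $\mathbb E_{\pi_t}R_t\le42t\,\mathbb E_\pi|\nabla f|^2$. Moreover,
$$\|\nabla f\|_{L^2(\pi)}\le\|\nabla U\|_{L^2(\pi)}+\|\nabla U_c\|_{L^2(\mu)}+W_2(\pi,\mu)\le2\sqrt d+\sqrt{2\kappa K}.$$
Since $t_n\le e^{-\lambda/2}$, Markov's inequality completes the proof of (b). Part (a) follows from Step 2 by coupling each descent step with Lemma 3.3.

On $\mathcal G$ the truncations are inactive. By Lemma 3.3, up to negligible relative error,
$$\prod_{i=1}^{n-1}p_i(y_i)=e^{1-n}\prod_{i=1}^{n-1}e^{R_i(y_i)}Z_i(y_i)=\frac{e^{1-n}}{Z_*}\cdot\frac{e^{-R_n(y_n)}}{\Gamma}.$$
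This proves (c) with $w_*=e^{1-n}/Z_*$. ∎

## Appendix D. Lower Bound Proofs

*Proof of Lemma 3.6.* Fix $u$.

**Curvature.** For $j\le2$, consider the Gaussian process $\ell^j\partial_v^jg(x)$, indexed by $|x|\le3\sqrt d$ and unit vectors $v$. Its variance is at most $3$, and its canonical metric is at most $C(|x-x'|/\ell+|v-v'|)$. Dudley's bound and Gaussian concentration bound its absolute value uniformly by $C\sqrt{d\log d}$, except with probability $e^{-d}$.

The $j$th derivative of $\chi(|x|/\sqrt d)e^{\tau\langle u,x\rangle}$ has norm at most $Cd^{-j/2}\le C\ell^{-j}$. Therefore
$$\sup_x\|\nabla^2F(x)\|\le C\ell^{-2}\sqrt{kd\log d}=O(k^{-3/2}\sqrt{\log k})\le\tfrac12 .$$

**The shift.** For bounded $\phi$, let $I(\phi)=\int\phi\,e^Fd\mu$. Since $\mathrm{Var}\,F(x)\le4k$,
$$0\le\mathrm{Cov}(e^{F(x)},e^{F(x')})\le e^{8k}e^{-|x-x'|^2/2\ell^2}.$$
Integrating gives
$$\mathrm{Var}\,I(\phi)\le\|\phi\|_\infty^2\,e^{8k}(1+2/\ell^2)^{-d/2}\le\|\phi\|_\infty^2\,e^{8k-k^8/2}.$$
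So $I(1)$ and $I(\psi_u)$ are within $e^{-k}$ of their means, except with probability $e^{-k}$.

On the ball $|x|\le2\sqrt d$,
$$\mathbb Ee^{F(x)}=\exp\big(\tfrac k2e^{2\tau\langle u,x\rangle}\big)=e^{k/2}\big(1+k\tau\langle u,x\rangle+O(k^2\tau^2d)\big).$$
The complement of this ball has $\mu$-measure at most $e^{-cd}$. Hence $\mathbb EI(1)=e^{k/2}(1+o(1))$ and $\mathbb EI(\psi_u)=e^{k/2}k\tau(1+o(1))$. On the event above, $\mathbb E_\pi\psi_u=I(\psi_u)/I(1)\ge\frac34k\tau$.

**The divergence.** We have $\mathbb E\int e^{2F}d\mu\le e^{8k}$, so $\int e^{2F}d\mu\le e^{9k}$ except with probability $e^{-k}$. Since $I(1)\ge1$, Jensen's inequality gives
$$\mathrm{KL}(\pi\|\mu)\le\log\frac{\int e^{2F}d\mu}{I(1)^2}\le9k.\qquad∎$$

*Proof of Lemma 3.7.* Fix the algorithm's random seed. Queries outside the ball of radius $3\sqrt d$ reveal nothing, and neither do repeated queries. We may therefore assume that the algorithm queries exactly $m$ distinct points $x_i$ in that ball. We give it the values $o_i=e^{\tau\langle u,x_i\rangle}g(x_i)$, which determine $U(x_i)$.

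Let $\mathsf P_u$ be the law of $o=(o_1,\dots,o_m)$ given $u$, and let $\mathsf P_0$ be its law when $\tau=0$. Write
$$\Sigma=\big(e^{-|x_i-x_j|^2/2\ell^2}\big)_{ij}=LL^\top,$$
with $L$ the lower triangular Cholesky factor. Set
$$\zeta=L^{-1}o,\qquad \Delta=\mathrm{diag}(\langle u,x_i\rangle),\qquad A_u=L^{-1}\Delta L .$$
Under $\mathsf P_0$, the innovations $\zeta_i$ are independent standard normals, and $x_i$ is determined by $\zeta_1,\dots,\zeta_{i-1}$. Under $\mathsf P_u$, the innovation vector is $e^{-\tau A_u}\zeta$. Multiplying the successive conditional densities gives
$$\frac{d\mathsf P_u}{d\mathsf P_0}=\exp\Big(-\tau\,\mathrm{tr}A_u+\tfrac12|\zeta|^2-\tfrac12|e^{-\tau A_u}\zeta|^2\Big).\tag{11}$$

**Step 1: $A_u$ is nearly diagonal for every set of query points.** For this step, treat the points as fixed. Consider the random vectors with entries $\gamma_i=g(x_i)$ and $\gamma_i'=\ell^2\partial_ug(x_i)+\langle u,x_i\rangle g(x_i)$. Differentiating the covariance kernel gives
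$$\mathrm{Cov}(\gamma',\gamma)=\Sigma\Delta,\qquad\mathrm{Cov}(\gamma')=\ell^2\Sigma+\Delta\Sigma\Delta .$$
The conditional covariance of $\gamma'$ given $\gamma$ is positive semidefinite, so $\Sigma\Delta\Sigma^{-1}\Delta\Sigma\preceq\ell^2\Sigma+\Delta\Sigma\Delta$. Multiplying by $L^{-1}$ on the left and $L^{-\top}$ on the right gives
$$A_u^\top A_u-A_uA_u^\top\preceq\ell^2I .$$

The matrix $A_u$ is lower triangular with diagonal $\Delta$. Summing the first $p$ diagonal entries of the last inequality therefore yields
$$\sum_{j\le p<i}(A_u)_{ij}^2\le p\ell^2 .$$
Summing over $p$ gives $\|A_u-\Delta\|\le m\ell$. In particular, $\|A_u\|\le4\sqrt d$.

**Step 2: the score is small.** Since $A_u$ is linear in $u$, there is a vector $\Psi$, depending only on $o$, with
$$\langle\Psi,u\rangle=\zeta^\top A_u\zeta-\mathrm{tr}A_u .$$
By Step 1,
$$|\Psi|\le\Big|\sum_ix_i(\zeta_i^2-1)\Big|+m\ell|\zeta|^2 .$$
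Under $\mathsf P_0$ the sum is a martingale with second moment at most $18md$. Since $m^2\ell\le\sqrt d$, we obtain $\mathbb E_0|\Psi|\le6\sqrt{md}$.

**Step 3: linearization.** On the event $|\zeta|^2\le d$, Taylor expansion of (11) gives
$$\frac{d\mathsf P_u}{d\mathsf P_0}=1+\tau\langle\Psi,u\rangle+O(\tau^2d^3).$$
The complement has probability at most $e^{-cd}$ under both $\mathsf P_0$ and $\mathsf P_u$, because $m\le d^{1/10}$ and $\|e^{\tau A_u}\|\le2$. Also $\mathbb E_0|\Psi|^2\le Cmd$. The expansion therefore holds in $L^1(\mathsf P_0)$ with error $O(\tau/d)$.

Put $\bar X=X\mathbf 1\{|X|\le2\sqrt d\}$, which is a function of $o$. Averaging over $u$, with $\mathbb Eu=0$ and $\mathbb Euu^\top=I/d$, gives
$$\mathbb E\psi_u(X)=\frac\tau d\,\mathbb E_0\langle\Psi,\bar X\rangle+O(\tau/\sqrt d)\le13\tau\sqrt m .$$
Averaging over the seed completes the proof. ∎

## References

[1] S. Aida and I. Shigekawa, Logarithmic Sobolev inequalities and spectral gaps: perturbation theory, *J. Funct. Anal.* 126 (1994).

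[2] C. Andrieu, A. Lee, S. Power and A. Q. Wang, Explicit convergence bounds for Metropolis Markov chains, *Ann. Appl. Probab.* 34 (2024).

[3] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.

[4] C. A. Berger and B. I. Shaw, Selfcommutators of multicyclic hyponormal operators are always trace class, *Bull. Amer. Math. Soc.* 79 (1973).

[5] A. Beskos and G. O. Roberts, Exact simulation of diffusions, *Ann. Appl. Probab.* 15 (2005).

[6] A. Block and Y. Polyanskiy, The sample complexity of approximate rejection sampling with applications to smoothed online learning, COLT, 2023.

[7] S. G. Bobkov and F. Götze, Exponential integrability and transportation cost related to logarithmic Sobolev inequalities, *J. Funct. Anal.* 163 (1999).

[8] S. Chatterjee and P. Diaconis, The sample size required in importance sampling, *Ann. Appl. Probab.* 28 (2018).

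[9] F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin, High-accuracy sampling for diffusion models and log-concave distributions, arXiv:2602.01338, 2026.

[10] Y. Chen, S. Chewi, A. Salim and A. Wibisono, Improved analysis for a proximal algorithm for sampling, COLT, 2022.

[11] J. A. Christen and C. Fox, Markov chain Monte Carlo using an approximation, *J. Comput. Graph. Statist.* 14 (2005).

[12] A. El Alaoui and A. Montanari, An information-theoretic view of stochastic localization, *IEEE Trans. Inform. Theory* 68 (2022).

[13] R. Eldan, Thin shell implies spectral gap up to polylog via a stochastic localization scheme, *Geom. Funct. Anal.* 23 (2013).

[14] R. Kutri and R. Scheichl, Fast-mixing Markov chains without gradients, arXiv:2606.27564, 2026.

[15] Y. T. Lee, R. Shen and K. Tian, Structured logconcave sampling with a restricted Gaussian oracle, COLT, 2021.

[16] A. Lempel, S. Even and I. Cederbaum, An algorithm for planarity testing of graphs, in *Theory of Graphs*, Gordon and Breach, 1967.

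[17] J. S. Liu, *Monte Carlo Strategies in Scientific Computing*, Springer, 2001.

[18] J. Lu, A mathematical introduction to diffusion models, arXiv:2607.01693, 2026.

[19] M. B. Lykkegaard, T. J. Dodwell, C. Fox, G. Mingas and R. Scheichl, Multilevel delayed acceptance MCMC, *SIAM/ASA J. Uncertain. Quantif.* 11 (2023).

[20] J. A. Mingo and R. Speicher, Sharp bounds for sums associated to graphs of matrices, *J. Funct. Anal.* 262 (2012).

[21] OpenAI, Subpolynomial query complexity for well-conditioned log-concave sampling, preprint, github.com/openai/math, 2026.

[22] M. N. Rosenbluth and A. W. Rosenbluth, Monte Carlo calculation of the average extension of molecular chains, *J. Chem. Phys.* 23 (1955).

[23] H. Venkatesan, C. Shelton, M.-F. Ho, S. Bird and M. Wu, FLARE MCMC: Fidelity-based Layer-Adaptive REcursive proposals for MCMC, arXiv:2608.13774, 2026.

[24] H. Zhou and T. Suzuki, Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities, arXiv:2611.05813, 2026.
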